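# Hyperplane Branching and Low-Degree Sum-of-Squares Cuts Cannot Replace Dense Mixed-Integer Rounding Cuts for Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear program with complementarity constraints on the edges of a complete graph of odd order $n$. Its optimal value is $0$ and its LP bound is $1$. After adding one binary variable per edge, $n+1$ generalized mixed-integer rounding cuts prove optimality. These cuts are dense in the binary variables. We show that for every $\varepsilon>0$ there is $c>0$ such that, for large $n$, branch-and-cut needs more than $2^{n^c}$ nodes even to prove the bound $1-n^{-c}$, provided that all branching inequalities and cuts are linear and contain at most $n^{2-\varepsilon}$ binary variables each. The method may branch on arbitrary hyperplanes of this kind. It may use every cut implied by $n^c$ such inequalities and the complementarity constraints, and any number of rounds of cuts with sum-of-squares certificates of degree $n^c$. The proof shows that some leaf of every small tree contains an affine copy of a smaller instance.

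## 1 Introduction

Let $n\ge 3$ be odd and let $(V,E)$ be the complete graph on $n$ nodes. We write $\delta(v)$ for the set of edges at $v$ and $x(A):=\sum_{e\in A}x_e$. We study branch-and-cut methods on the problem

$$
\max\ \{\xi \;:\; x(\delta(v))\ge \xi\ \ \forall\, v\in V,\quad 0\le x\le 1,\quad x_e\, x_f=0\ \text{ for all adjacent edges } e\neq f\}. \tag{1}
$$

It describes a wireless network in which every station may use only one link and the smallest rate is maximized. The support of a feasible $x$ is a matching and therefore misses a node, so the optimal value is $0$. The usual mixed-integer formulation replaces the complementarity constraints by

$$
0\le x\le y,\qquad y(\delta(v))\le 1\quad\forall\, v\in V,\qquad y\in\{0,1\}^E. \tag{2}
$$

Its LP bound is $1$.

De Farias et al. [7, 8] advocate solving such problems without the variables $y$. Fischer and Pfetsch [11] showed how to import mixed-integer rounding (MIR) into this approach: one introduces binary variables temporarily, rounds, and eliminates them again. In this way they obtained the two-term monoidal cuts of Balas and Jeroslow [1] as generalized MIR (GMIR) cuts, and they derived mixed-complementarity rounding (MCR) cuts. They asked whether disjunctive cuts can be strengthened further by exploiting complementarity. Behind this lies the question of how much of the power of rounding can be recovered by geometric and algebraic reasoning about the continuous variables.

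In this article, we prove a limit on what can be recovered. Problem (1) is solved by $n+1$ GMIR cuts in formulation (2). In contrast, $2^{n^c}$ nodes do not suffice to lower the bound from $1$ to $1-n^{-c}$ if every inequality used is linear and contains at most $n^{2-\varepsilon}$ of the $\binom n2$ binary variables (Theorem 2.3). Here $c>0$ is a small constant that depends on $\varepsilon$. The coefficients of the continuous variables are unrestricted. The model includes spatial branching on arbitrary hyperplanes and all cuts derived from at most $n^c$ aggregated rows. It also includes unlimited rounds of cuts from the sum-of-squares hierarchy up to degree $n^c$, whose certificates may involve all rows and all binary variables.

The result follows from a Ramsey-type property, which does not refer to sums of squares (Theorem 2.4). However the relaxation is subdivided by few hyperplanes of the above kind, one cell contains an affine copy of the fractional perfect matching polytope of a smaller complete graph of odd order.

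Lower bounds for branching on general integer disjunctions with LP bounds were proved by Dadush and Tiwari [5], Dey et al. [10], and Gläser and Pfetsch [13]. Dash [6] treated lift-and-project cuts. Basu et al. [2] studied trade-offs between sparsity and tree size for pure integer programs. Grigoriev [14] proved the degree bound for sums of squares that we use, and Pitassi and Segerlind [17] proved size bounds for tree-like Lovász–Schrijver proofs, in which derived inequalities cannot be reused. Relaxations with product variables for complementarity constraints appear in Del Pia et al. [9]. We are not aware of a published size bound for a system that combines arbitrary hyperplane branching with reusable sum-of-squares cuts of growing degree.

Several tools are adapted from earlier work. Lemma 4.4 is a switching lemma for matchings in the manner of Beame and Pitassi [4], proved by Razborov's encoding method, see [3]. The sampling in Lemma 3.1 resembles the $\varepsilon$-net argument of Haussler and Welzl [16]. Discarding cells of tiny volume is inspired by the error sets of Garg et al. [12].

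Section 2 defines the model, states the results, and deduces the lower bound from the Ramsey-type property. Section 3 shows that continuous variables can compensate for most changes of a matching. Section 4 uses this to replace the inequalities of a cell by local conditions, and Section 5 constructs the copy.

## 2 Branch-and-Cut Proofs and Mixed-Integer Rounding

Let $X$ be the set of points $(x,y)$ satisfying (2). For $\lambda>0$ define

$$
P_\lambda:=\{(x,y)\;:\;0\le x\le y,\quad y(\delta(v))\le 1,\quad x(\delta(v))\ge\lambda\quad\forall\, v\in V\}.
$$

A run of branch-and-cut that proves $\xi<\lambda$ yields, on substituting $\xi=\lambda$, a proof that $P_\lambda\cap X=\emptyset$. An affine function or inequality is *$s$-sparse* if at most $s$ of the variables $y_e$ occur in it. The case $s=0$ corresponds to methods in the space of the $x$-variables.

An *$s$-tree* is a finite binary tree in which every inner node carries an $s$-sparse affine function $L$ with real coefficients. The two children add the inequalities $L\ge0$ and $L<0$, respectively. The *cell* $C_\ell$ of a leaf $\ell$ is the solution set of the inequalities on its path. The cells partition the whole space.

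**Definition 2.1.** A *$(k,s)$-proof of the bound $\lambda$* is an $s$-tree in which every leaf $\ell$ is closed by one of the following rules.

- **(R)** There are at most $k$ strict or weak $s$-sparse inequalities that are valid for $P_\lambda\cap C_\ell$ and have no common solution in $X$.
- **(S)** There is a polynomial identity
$$
\pi_0+\sum_i\sigma_i\,\pi_i+\sum_j p_j\,q_j=0 \tag{3}
$$
in which every term has degree at most $k$. Here the inequalities describing $P_\lambda\cap C_\ell$ are written as $L\ge0$ or $L>0$. Each $\pi_i$ is a possibly empty product of these functions $L$, and $\pi_0$ uses only those of strict inequalities. The $\sigma_i$ are sums of squares and the $p_j$ are arbitrary. Each $q_j$ is one of $y_e^2-y_e$, $x_e(1-y_e)$, $x_ex_f$, $x_ey_f$, $y_ey_f$, with $e\neq f$ adjacent.

A cut is added by branching on it and closing the side on which it is violated. It is then available in the whole remaining subtree. The definition covers the following operations, each with a constant number of leaves.

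- An LP-infeasible node is closed by (R) with the inequality $0>0$.
- For branching on a complementarity constraint or on an $s$-sparse split disjunction, the region violating both terms is closed by (R) with $k=2$. An $s$-sparse cut from such a disjunction is obtained by branching in this way on its violated side.
- Suppose that only inequalities in $x$ have been added at a node. Generate $j$ successive split cuts of any density, and then derive an inequality in $x$ from the resulting LP. By Farkas' lemma, each split cut uses two aggregations of the rows in $x$, and the last step uses one. Thus (R) applies with $k=2j+2$ and $s=0$. The MCR cuts of [11] arise for $j=1$.
- Every $s$-sparse linear cut with a reformulation-linearization, Lovász–Schrijver, or Lasserre certificate of degree at most $k$ is covered by (S).

Without a sparsity restriction, the problem is easy.

**Proposition 2.2.** *In formulation (2), the inequality $\xi\le0$ follows from $n+1$ GMIR cuts. In particular, every bound $\lambda>0$ has a $(3,|E|)$-proof with $n+2$ leaves.*

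*Proof.* Let $V=\{1,\dots,n\}$, $Y_v:=y(\delta(v))$, and $g_j:=\xi-\sum_{v\le j}(1-Y_v)$. Rounding $y(E)\le n/2$ gives $\sum_v(1-Y_v)\ge1$, and hence $g_n\le0$.

Suppose that $g_j\le0$ has been derived, i.e., $g_{j-1}\le 1-Y_j$. The LP also implies $g_{j-1}\le\xi\le Y_j$. Since $Y_j$ is integral, $g_{j-1}\le0$ is valid. It is the GMIR inequality [11, Lemma 3.2] of the rows $\frac12(g_{j-1}-Y_j)\le0$ and $\frac12(g_{j-1}+Y_j)\le\frac12$. Finally, $g_0=\xi$. □

Our main result is the following.

**Theorem 2.3.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all sufficiently large odd $n$. If*

$$
k\le n^c,\qquad s\le n^{2-\varepsilon},\qquad 0<\lambda\le 1-n^{-c},
$$

*then every $(k,s)$-proof of the bound $\lambda$ has more than $2^{n^c}$ leaves.*

For the complete graph $K_m$, let $\mathrm{FPM}(m):=\{z\ge0: z(\delta(v))=1\ \forall\, v\}$. Its elements are the *fractional perfect matchings*. Consider a subdivision of $K_m$ inside $(V,E)$ in which every edge is replaced by a path with an odd number of edges. Let $M$ be a perfect matching of the remaining nodes. A *copy* of $\mathrm{FPM}(m)$ is its image under an affine map $\Phi: z\mapsto(x,y)$ of the following form.

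- Along the path of an edge $e$ of $K_m$, the values of $y$ are $z_e,1-z_e,\dots,z_e$, and $x$ is a constant multiple of $y$.
- On $M$ we have $y=1$, and $x$ is an affine function of $z$.
- On all other edges, $x=y=0$.

**Theorem 2.4.** *There is a constant $C$ such that the following holds for all sufficiently large odd $u$. Let $n$ be odd with $u^C\le n\le 2^u$, let $s\le n^2/u^C$, and let $\lambda=1-1/u$. Consider an $s$-tree with at most $2^u$ leaves. Assign to each leaf $\ell$ at most $u$ strict or weak $s$-sparse inequalities that are valid for $P_\lambda\cap C_\ell$. Then there is a leaf $\ell$ such that*

1. *$P_\lambda\cap C_\ell$ contains a copy of $\mathrm{FPM}(u)$, and*
2. *the inequalities assigned to $\ell$ have a common solution in $X$.*

We combine this with a known degree bound.

**Theorem 2.5** (Grigoriev [14])**.** *Let $m$ be odd. Suppose that $-1=\sigma+\sum_jp_jq_j$, where $\sigma$ is a sum of squares and each $q_j$ is one of the polynomials $z_e^2-z_e$, $z_ez_f$ (for adjacent $e\neq f$), $z(\delta(v))-1$ of $K_m$. Then some term has degree $\Omega(m)$.*

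*Proof of Theorem 2.3.* Choose $c$ with $3cC\le\min\{\varepsilon,1\}$ and an odd $u$ with $n^{2c}\le u\le n^{3c}$. Suppose that there is a proof with at most $2^{n^c}$ leaves. Assign to each leaf closed by (R) its inequalities, and assign none to the other leaves. Since $P_{1-1/u}\subseteq P_\lambda$, Theorem 2.4 yields a leaf $\ell$ that is not closed by (R) and for which $P_\lambda\cap C_\ell$ contains a copy $\Phi(\mathrm{FPM}(u))$.

This leaf is closed by (S), and we substitute $\Phi$ into (3). Each $q_j$ becomes a scalar multiple of some $z_e^2-z_e$ or $z_ez_f$. Each function $L$ becomes nonnegative on $\mathrm{FPM}(u)$. By LP duality,

$$
L\circ\Phi=\mu_0+\sum_e\mu_e\,z_e+\sum_v\nu_v\,(z(\delta(v))-1)
$$

with $\mu\ge0$, and with $\mu_0>0$ if the inequality is strict. Modulo the polynomials of Theorem 2.5, this equals the sum of squares $\mu_0+\sum_e\mu_ez_e^2$. Hence every $\sigma_i\pi_i$ becomes a sum of squares, and $\pi_0$ becomes a positive constant plus a sum of squares. Degrees at most double. We obtain an identity as in Theorem 2.5 of degree at most $2k=o(u)$, a contradiction. □

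It remains to prove Theorem 2.4. From now on we assume its hypotheses. Parameters are called *polynomially bounded* if they are at most a fixed power of $u$. The constant $C$ is chosen after all these powers.

## 3 Compensation by Continuous Variables

We reserve a small set of nodes and match all other nodes. The values of $x$ on this matching can vary in $[\lambda,1]$. We show that this freedom hides almost all changes inside the reserved set from any small family of inequalities.

Let $U\subseteq V$ have odd size $n_0$, and let $E(U)$ be the set of edges inside $U$. Let $F$ be a perfect matching of $V\setminus U$, and let $\Gamma\in\{\pm1\}^{D\times F}$. For $z\in\mathbb R^{E(U)}$ and $t\in\mathbb R^D$ define $\Psi(z,t)=(x,y)$ by

$$
x=\lambda z,\ \ y=z\ \text{ on } E(U),\qquad
x=\frac{1+\lambda}2\,\mathbf 1+\frac{1-\lambda}{2D}\,\Gamma^\top t,\ \ y=\mathbf 1\ \text{ on } F,
$$

and $x=y=0$ elsewhere. If $t\in[-1,1]^D$, then $x_e\in[\lambda,1]$ for $e\in F$. In this case, $\Psi(z,t)\in P_\lambda$ if $z$ is a fractional perfect matching of $U$, and $\Psi(z,t)\in X$ if $z$ is the incidence vector of a matching. We abbreviate $L(z,t):=L(\Psi(z,t))$.

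Put $d:=2u$. Let $\mathcal S$ consist of all sets of at most $d+1$ functions of the tree and, for each leaf, the set of functions of its assigned inequalities. We do not distinguish between $L$ and $-L$ here. Then $|\mathcal S|\le2^{O(u^2)}$.

**Lemma 3.1.** *There are positive integers $w,D=O(u^2)$, depending only on $u$, with the following property. Let the odd number $n_0$ and the number $1/\theta$ be polynomially bounded, and let $C$ be sufficiently large. Then $U$, $F$, and $\Gamma$ can be chosen such that for each $S\in\mathcal S$ there are a set $W_S\subseteq U$ with $|W_S|\le w$ and a linear map $h_S:\mathbb R^{E(U)}\to\mathbb R^D$ satisfying*

1. *$\|h_S\zeta\|_2\le\theta$ for all $\zeta\in[-1,1]^{E(U)}$;*
2. *$L(z+\zeta,t+h_S\zeta)=L(z,t)$ for all $L\in S$, whenever $\zeta$ vanishes on all edges meeting $W_S$.*

*Proof.* Obtain $(U,F)$ from a fixed pair by a uniformly random permutation of $V$. We have $|F|\ge n/4$. Put $d':=d+1$ and $w:=4w_0$. The integer $w_0=O(u^2)$ and a polynomially bounded integer $q$ are fixed below.

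Call an edge set $A$ *wide* if it contains a matching of $w_0$ edges inside $U$. If $A$ is not wide, then $A\cap E(U)$ has a node cover of size at most $2w_0$. For a fixed set $A$,

$$
\Pr[A\text{ wide},\ |A\cap F|\le qd']\le\Bigl(\frac{4n_0^2(qd'+w_0)}{n}\Bigr)^{w_0},\qquad
\Pr[A\text{ wide}]\le\Bigl(\frac{8n_0^2|A|}{n^2}\Bigr)^{w_0}. \tag{4}
$$

To see this, take a union bound over the at most $n_0^{2w_0}$ matchings $Y$ of $w_0$ edges in the unpermuted set $U$. Given the image of the matching $Y\cup F$, the image of $Y$ is a uniformly random subset of size $w_0$. In the first event it must lie in a given set of at most $qd'+w_0$ edges. For the second bound, expose the edges of $Y$ one at a time. Each is uniform among at least $n^2/8$ pairs.

For $S\in\mathcal S$, let $\mathcal L_S\subseteq\mathbb R^E$ be the span of the $x$-coefficient vectors of its functions. Let $A_S$ be the set of edges $e$ such that $y_e$ occurs in one of them, so $|A_S|\le d's$. For $J\subseteq E$ with $|J|\le d'$ define

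$$
A_{S,J}:=\{e\in E\;:\;|v_e|>\|v_J\|_1\text{ for some }v\in\mathcal L_S\}.
$$

Since $n\le2^u$, there are $2^{O(u^2)}$ pairs $(S,J)$. For large $C$, the first bound in (4) is at most $2^{-w_0}$, and so is the second for $A=A_S$. Thus, for a suitable $w_0=O(u^2)$, we can fix $(U,F)$ such that no $A_S$ is wide, and no $A_{S,J}$ with at most $qd'$ edges in $F$ is wide.

Fix $S$. Every $F'\subseteq F$ has a *dominating* subset $J$, meaning that $|J|\le d'$ and $|v_e|\le\|v_J\|_1$ for all $e\in F'$ and $v\in\mathcal L_S$. Indeed, among the coordinate functionals of $F'$ on $\mathcal L_S$, choose a basis of their span with maximal absolute determinant, and apply Cramer's rule.

Choose $J_1,\dots,J_q$ successively, with $J_i$ dominating in $F\setminus(J_1\cup\dots\cup J_{i-1})$. Then $A_{S,J_q}\cap F\subseteq J_1\cup\dots\cup J_{q-1}$, so $A_{S,J_q}$ is not wide. Let $W_S$ be a node cover of $(A_S\cup A_{S,J_q})\cap E(U)$ of size at most $w$. If $e\in E(U)$ misses $W_S$ and $v\in\mathcal L_S$, then $|v_e|\le\|v_{J_q}\|_1\le d'\|v_{J_i}\|_1$ for every $i$. Averaging over $i$ and applying the Cauchy–Schwarz inequality gives

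$$
|v_e|\le (d')^{3/2}q^{-1/2}\,\|v_F\|_2. \tag{5}
$$

Next, choose the signs in $\Gamma$ independently and uniformly. On a fixed subspace of dimension at most $d'$, the smallest singular value of $\Gamma$ is at least $\sqrt D-O(\sqrt{d'}+\beta)$ with probability at least $1-2e^{-\beta^2}$, see [19, Theorem 4.6.1]. Taking suitable $\beta=O(u)$ and $D=O(u^2)$, we can fix $\Gamma$ with $\|\Gamma v_F\|_2\ge\frac12\sqrt D\,\|v_F\|_2$ for all $S\in\mathcal S$ and $v\in\mathcal L_S$.

A function with $x$-coefficients $v$ has gradient $a(v):=\frac{1-\lambda}{2D}\Gamma v_F$ with respect to $t$. Let $e\in E(U)$ miss $W_S$. For functions in $S$, the coefficient of $z_e$ is $\lambda v_e$. By (5),

$$
|\lambda v_e|\le 4u\sqrt{D(d')^3/q}\;\|a(v)\|_2\le\theta\,n_0^{-2}\,\|a(v)\|_2
$$

for a polynomially bounded $q$. Hence $a(v)\mapsto-\lambda v_e$ is a well-defined linear functional on $a(\mathcal L_S)$. It is represented by a vector of norm at most $\theta/n_0^2$, which we take as column $e$ of $h_S$. The remaining columns are zero. □

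## 4 Local Conditions for a Cell

Let $T:=[-\frac12,\frac12]^D$. The *fiber* of a leaf $\ell$ over $z$ is the convex set

$$
C_\ell(z):=\{t\in T:\Psi(z,t)\in C_\ell\}.
$$

For each $z$, the fibers partition $T$, so their volumes sum to $1$. Let $0<\eta\le\frac1{10}$ be a parameter and put $\theta:=\eta/(100D^3)$.

We use three classical facts about a convex body $K$ of dimension $p$ with centroid $\bar t$, see [15, 18]. First, $K-\bar t\subseteq-p(K-\bar t)$. Second, every closed halfspace containing $\bar t$ contains at least a fraction $1/e$ of the volume. Third, the volumes of parallel sections of a convex set form a log-concave function.

**Lemma 4.1.** *Let $K\subseteq T$ be convex with volume at least $2^{-d}$ and centroid $\bar t$. Put $\omega(a):=\sup_{t,t'\in K}a^\top(t-t')$, and let $\Lambda$ be an affine function with gradient $a$.*

1. *Every finite family of vectors has a subfamily of size at most $d$ whose span has distance at most $2\sqrt D\,\omega(a')$ from each member $a'$.*
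2. *If $\Lambda\ge0$ on $K$, then $\Lambda\ge\eta\,\omega(a)/(2D^2)$ on $\bar t+(1-\eta/D)(K-\bar t)$. This set has volume at least $(1-\eta)\operatorname{vol}K$.*
3. *If $\Lambda\ge0$ on three quarters of the volume of $K$, then $\Lambda(\bar t)\ge\eta\,\omega(a)/(2D^2)$.*

*Proof.* For Part 1, add members that violate the distance bound one at a time. After $j\ge1$ steps, the chosen vectors $a_1,\dots,a_j$ span a parallelotope of volume greater than $(2\sqrt D)^j\prod_i\omega(a_i)$. By the Cauchy–Binet formula, some $j\times j$ minor of their matrix exceeds $2^j\prod_i\omega(a_i)$ in absolute value. Fixing the other $D-j$ coordinates therefore leaves a section of $K$ of volume at most $2^{-j}$. Thus $\operatorname{vol}K\le2^{-j}$ and $j\le d$.

The first classical fact gives $\Lambda(\bar t)-\inf_K\Lambda\ge\omega(a)/(D+1)$. Part 2 follows.

For Part 3, shrink $K$ by the factor $1-1/(10D)$ towards a minimizer of $\Lambda$ on its closure. The shrunken body has volume at least $0.9\operatorname{vol}K$. Since $0.9/e>1/4$, the function $\Lambda$ is nonnegative at its centroid. Hence $\Lambda(\bar t)\ge\omega(a)/(10D(D+1))$, which suffices. □

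For a leaf $\ell$, let $\mathcal T_\ell$ be the set of functions on its path, with signs chosen such that $C_\ell$ is given by inequalities $L\succ0$. Here $\succ$ stands for $\ge$ or $>$, as appropriate for $L$. Let $a_L$ be the gradient of $L(z,t)$ with respect to $t$. A set $S\subseteq\mathcal T_\ell$ is *adapted* to $K$ if its gradients form a subfamily of $(a_L)_{L\in\mathcal T_\ell}$ as in Lemma 4.1(1).

Fix $\ell$, a set $S\subseteq\mathcal T_\ell$ with $|S|\le d$, and $\tau\in\mathbb R^D$. For $L\in\mathcal T_\ell$ put

$$
\rho_L:=\operatorname{dist}\bigl(a_L,\operatorname{span}\{a_{L'}:L'\in S\}\bigr),\qquad W_L:=W_S\cup W_{S\cup\{L\}}.
$$

For $W\subseteq U$, let $z[W]$ arise from $z$ by setting all edges that miss $W$ to zero. We call $z\in[0,1]^{E(U)}$ *safe for* $(\ell,S,\tau)$ if

$$
L\bigl(z[W_L],\ \tau+h_S\,z[W_L]\bigr)-2\theta\rho_L\succ0\qquad\forall\,L\in\mathcal T_\ell. \tag{6}
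$$

Each of these conditions depends only on the edges at $2w$ or fewer nodes.

**Lemma 4.2.** *Let $z\in[0,1]^{E(U)}$.*

1. *If $z$ is safe, then $\Psi(z,\tau+h_Sz)\in C_\ell$.*
2. *Let $S$ be adapted to $K$. If $C_\ell(z)\neq\emptyset$ and $L(z,\tau+h_Sz)\ge\eta\,\omega(a_L)/(2D^2)$ for all $L\in\mathcal T_\ell$, then $z$ is safe.*
3. *Suppose that for every $W$ with $|W|\le2w$, the vector $z[W]$ is a convex combination of vectors $z'[W]$ with $z'$ safe. Then $z$ is safe.*

*Proof.* Let $\zeta:=z-z[W_L]$ and $S':=S\cup\{L\}$. By Lemma 3.1,

$$
L(z,\tau+h_Sz)-L\bigl(z[W_L],\tau+h_Sz[W_L]\bigr)=a_L^\top(h_S\zeta-h_{S'}\zeta).
$$

Both $h_S\zeta$ and $h_{S'}\zeta$ compensate $\zeta$ for all functions in $S$. Their difference is therefore orthogonal to the gradients of these functions, and it has norm at most $2\theta$. So the right-hand side has absolute value at most $2\theta\rho_L$. This proves Part 1.

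In Part 2, if $a_L\neq0$, then $4\theta\rho_L\le8\theta\sqrt D\,\omega(a_L)<\eta\,\omega(a_L)/(2D^2)$, and (6) follows. If $a_L=0$, then $\rho_L=0$, and $L(z,t)\succ0$ holds for all $t$ because the fiber is nonempty. Part 3 holds because each condition in (6) is a linear inequality in $z[W_L]$. □

The next lemma allows us to apply Part 3.

**Lemma 4.3.** *Let $z$ be a fractional perfect matching whose support has no cycle of length at most $4w$, and let $W$ be a set of at most $2w$ of its nodes. Then $z[W]$ is a convex combination of matchings that cover $W$ and consist of edges meeting $W$.*

*Proof.* A cycle all of whose edges meet $W$ has length at most $4w$. Hence the support of $z[W]$ is a forest. The claim follows from the integrality of the bipartite matching polytope, applied to the face on which $W$ is covered. □

Finally, we show that local conditions satisfied by a random perfect matching usually remain satisfied when a random part of it is rearranged.

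**Lemma 4.4.** *Let $\mathcal H$ be a family of matchings with at most $2w$ edges each in a complete graph on $2\nu$ nodes, where $\nu\ge128\,wb^4$. Choose a perfect matching $M$ and a set $B$ of $b$ of its edges uniformly at random. Call $(M,B)$ bad if $M$ contains no member of $\mathcal H$ but, for every $B'\subseteq B$ with $|B'|\le2j$, some perfect matching contains $(M\setminus B)\cup B'$ and a member of $\mathcal H$. Then $(M,B)$ is bad with probability at most $2^{1-j}$.*

*Proof.* Order $\mathcal H$. For a bad pair, start with $M_0:=M\setminus B$. Let $H_i$ be the first member of $\mathcal H$ such that $H_i\cup M_{i-1}$ is a matching. Put $N_i:=H_i\setminus M_{i-1}$, which is nonempty since $H_i\not\subseteq M$. Obtain $M_i$ from $M_{i-1}$ by adding the edges of $M$ that meet $N_i$. Stop as soon as $m:=|N_1|+\dots+|N_p|\ge j$. Before this happens, fewer than $2j$ edges have been added, so the next $H_i$ exists.

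Each $M_i^*:=M_{i-1}\cup N_i\cup\dots\cup N_p$ is a matching, and $H_i$ is the first member of $\mathcal H$ contained in it. For each edge of $N_i$ we record its position in $H_i$, whether it is the last edge of $N_i$, and the $M$-partners of its two ends. These partners lie among the at most $2b$ nodes that are covered by $N_i$ or not covered by $M_i^*$. There are thus at most $2w\cdot2\cdot(2b)^2=16wb^2$ possible records per edge.

From $M_i^*$ and the records we recover $H_i$, $N_i$, and $M_{i+1}^*$. Hence $M_1^*$ and the records determine $M_0$.

Let $\mu_i$ be the number of matchings with $i$ edges. For $i\ge\nu-b$ we have $\mu_{i+1}/\mu_i=\binom{2\nu-2i}2/(i+1)\le4b^2/\nu$. The matching $M_0$ is uniform among those with $\nu-b$ edges, and $M_1^*$ has $m$ more edges. The probability of a bad pair is therefore at most $\sum_{m\ge j}(64wb^4/\nu)^m\le2^{1-j}$. □

## 5 Finding a Copy in One Cell

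Every point of $P_\lambda$ violates some complementarity constraint, and a cell might force a violation at a particular place. We first rearrange a matching while keeping one fractional odd cycle fixed. We then use the disjointness of the cells to show that, for some cell, no particular cycle has to be kept.

With $w$ and $D$ from Lemma 3.1, put $g:=4w+1$ and $r:=4w+3$. Let $n_1$ be the smallest odd integer that is at least $rg+2wu^2+u+w$. Define

$$
\eta:=\frac{10^{-5}}{r\,n_1^2},\qquad j:=4u^2,\qquad b:=\Bigl\lceil\frac{2jn_1}{\eta}\Bigr\rceil,\qquad \nu:=128\,wb^4,\qquad n_0:=g+2\nu.
$$

Then $n_0$ and $1/\theta$ are polynomially bounded, and we fix $U$, $F$, $\Gamma$ by Lemma 3.1. For every fiber of volume at least $2^{-d}$, we fix an adapted set.

Consider a set $R\subseteq U$ of size $n_1$, a perfect matching $M_0$ of $U\setminus R$, and node-disjoint cycles $O_1,\dots,O_r$ of length $g$ in $R$. Let $Z_i$ be the set of fractional perfect matchings of $U$ that equal $1$ on $M_0$, equal $\frac12$ on $O_i$, and have no cycle of length at most $4w$ in their support. This is a union of polytopes.

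**Lemma 5.1.** *One can choose $R$, $M_0$, the cycles, points $z_i\in Z_i$, and sets $G_{i\ell}\subseteq\mathbb R^D$ such that*

$$
\sum_{i=1}^r\Bigl(1-\sum_\ell\operatorname{vol}G_{i\ell}\Bigr)\le5r\eta. \tag{13}
$$

*Moreover, if $G_{i\ell}\ne\emptyset$, then $\operatorname{vol}C_\ell(z_i)\ge2^{-d}$, and the set $S$ adapted to $C_\ell(z_i)$ satisfies*

$$
G_{i\ell}+h_Sz\subseteq C_\ell(z)\qquad\forall\,z\in\operatorname{conv}(Z_i). \tag{14}
$$

*Proof.* Choose $R$, $M_0$, and the cycles uniformly at random. For each $i$, choose a uniformly random perfect matching $M_i$ of $R\setminus V(O_i)$. Let $z_i$ equal $\frac12$ on $O_i$, $1$ on $M_0\cup M_i$, and $0$ elsewhere.

Fix $i$. Given $O_i$, the matching $M:=M_0\cup M_i$ is a uniform perfect matching of the other $2\nu$ nodes of $U$, and $M_i$ is a uniform subset of $M$ of size $(n_1-g)/2$. We may generate $M_i$ by first choosing a set $B$ of $b$ edges of $M$ and then a subset of $B$.

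Choose $t\in T$ uniformly, and let $\ell$ be the leaf with $t\in C_\ell(z_i)$. If this fiber has volume at least $2^{-d}$, let $S$ be its adapted set and $\tau:=t-h_Sz_i$. Call $t$ *good* if the fiber has this volume, $t$ has distance at least $\theta$ from the boundary of $T$, and all points of $Z_i$ are safe for $(\ell,S,\tau)$. Let $G_{i\ell}$ be the set of vectors $\tau$ arising from good points $t\in C_\ell(z_i)$. Lemma 4.2(1) and convexity give (14). For (13), it suffices to show that $t$ is good with probability at least $1-5\eta$.

The fiber has volume less than $2^{-d}$ with probability at most $2^{u-d}\le\eta$. The point $t$ is too close to the boundary with probability at most $2D\theta\le\eta$. By Lemmas 4.1(2) and 4.2(2), after excluding a further event of probability at most $\eta$, the point $z_i$ is safe.

Now regard $O_i$ and a triple $(\ell,S,\tau)$ as fixed. Call a perfect matching of $U\setminus V(O_i)$ safe if it forms a safe point together with the value $\frac12$ on $O_i$. By (6), the safe matchings are exactly those containing no member of a family $\mathcal H$ of matchings with at most $2w$ edges. Lemma 4.4 applies to this family.

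There are at most $2^{u(d+1)}$ pairs $(\ell,S)$. All vectors $\tau$ that occur lie in $(1+2\theta)T$, which has volume at most $2$. For fixed $M$, $\ell$, and $S$, the map $t\mapsto\tau$ is a translation. Summing over $(\ell,S)$ and integrating over $\tau$, we see that $(M,B)$ is bad for the triple determined by $t$ with probability at most $2^{u(d+1)}\cdot2\cdot2^{1-j}\le\eta$.

If $M$ is safe and the pair is not bad, there is $B'\subseteq B$ with $|B'|\le2j$ such that all perfect matchings containing $(M\setminus B)\cup B'$ are safe. The set $B'$ is determined before $M_i\subseteq B$ is chosen. Hence $M_i$ contains an edge of $B'$ with probability at most $2jn_1/b\le\eta$.

Outside these five events, every perfect matching of $U\setminus V(O_i)$ that contains $M_0$ is safe. Let $z\in Z_i$ and $|W|\le2w$. Apply Lemma 4.3 to the restriction of $z$ to $R\setminus V(O_i)$. Each resulting matching extends to a perfect matching of this even node set, and the added edges miss $W$. By Lemma 4.2(3), $z$ is safe. □

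Fix these objects. Let $M^*$ be a perfect matching of $V(O_1)\cup V(O_2)$, and let $R^*$ be the set of the remaining nodes of $R$. Its size is odd.

**Lemma 5.2.** *There is a triple $(\ell,S,\tau)$ with $\|\tau\|_\infty\le\frac12+3\theta$ such that, for all $i\ge3$, every $z\in Z_i$ that equals $1$ on $M^*$ is safe for $(\ell,S,\tau)$.*

*Proof.* Since $r$, $g$, and $n_1$ are odd, there is a point $z^\circ\in\bigcap_iZ_i$ that equals $\frac12$ on all $r$ cycles and is integral elsewhere. Let $\bar z_i$ be the centroid of $\operatorname{conv}(Z_i)$. By (13) and (14), the differences

$$
\operatorname{vol}C_\ell(\bar z_i)-\operatorname{vol}G_{i\ell},\qquad \operatorname{vol}C_\ell(z^\circ)-\operatorname{vol}G_{i\ell}
$$

are nonnegative, and their sum over all $i$ and $\ell$ is at most $\alpha:=10r\eta=10^{-4}/n_1^2$. Here we use that the fibers over each point partition $T$. Consequently, there is a leaf $\ell$ with $v:=\operatorname{vol}C_\ell(z^\circ)>0$ whose differences sum to at most $\alpha v$.

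We omit $\ell$ from the notation and write $h_i$ for the linear map in (14). For all $i$,

$$
(1-\alpha)v\le\operatorname{vol}G_i\le v,\qquad \operatorname{vol}C(\bar z_i)\le(1+\alpha)v.
$$

Let $z\in Z_i$, and let $p\le n_1^2$ be the dimension of $\operatorname{conv}(Z_i)$. Then $\bar z_i=(z+pz')/(p+1)$ for some $z'\in\operatorname{conv}(Z_i)$. Log-concavity and $\operatorname{vol}C(z')\ge\operatorname{vol}G_i$ give

$$
\operatorname{vol}C(z)\le(1+\alpha)^{p+1}(1-\alpha)^{-p}\,v.
$$

Write $A\approx A'$ if the symmetric difference of the two sets has volume at most $v/1000$. We have shown that

$$
C(z)\approx G_i+h_iz\qquad\forall\, i,\ \forall\,z\in Z_i. \tag{15}
$$

Put $K:=C(z_1)$, and let $S$ be its adapted set, so that $h_S=h_1$. Let $\zeta$ be half the incidence vector of $O_1\cup O_2$ minus the incidence vector of $M^*$. Suppose that $i\ge3$ and that $z\in Z_i$ equals $1$ on $M^*$. Then $z+\zeta\in Z_1\cap Z_i$, and four applications of (15) yield

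$$
\begin{aligned}
C(z)&\approx G_i+h_iz\approx C(z+\zeta)-h_i\zeta\\
&\approx G_1+h_1(z+\zeta)-h_i\zeta\approx K+h_1(z+\zeta-z_1)-h_i\zeta.
\end{aligned} \tag{16}
$$

The point $z^\circ-\zeta$ is admissible in (16) for every $i\ge3$. Comparing the indices $i$ and $3$ at this point shows that $K-h_i\zeta$ and $K-h_3\zeta$ differ by a set of volume at most $8v/1000$. Therefore, for every admissible $z$, the fiber $C(z)$ differs from

$$
K+h_1(\zeta-z_1)-h_3\zeta+h_1z
$$

by a set of volume at most $12v/1000$. Since $\operatorname{vol}K\ge(1-\alpha)v$, it contains more than three quarters of this translate of $K$.

Let $\bar t$ be the centroid of $K$ and put $\tau:=\bar t+h_1(\zeta-z_1)-h_3\zeta$. Every function $L(z,\cdot)$ with $L\in\mathcal T_\ell$ is nonnegative on $C(z)$. Lemma 4.1(3), applied after translation, gives

$$
L(z,\tau+h_Sz)\ge\eta\,\omega(a_L)/(2D^2).
$$

By Lemma 4.2(2), $z$ is safe. The bound on $\tau$ follows from $\bar t\in T$ and Lemma 3.1(1). □

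*Proof of Theorem 2.4.* Take $(\ell,S,\tau)$ from Lemma 5.2. Let $z$ be any fractional perfect matching of $U$ that equals $1$ on $M_0\cup M^*$ and has no cycle of length at most $4w$ in its support. We claim that $z$ is safe.

Let $|W|\le2w$, and apply Lemma 4.3 to the restriction of $z$ to $R^*$. Each resulting matching covers at most $4w$ nodes, including $W\cap R^*$. It therefore misses one of the $4w+1$ cycles $O_3,\dots,O_r$. Add this cycle with value $\frac12$, the edges of $M_0\cup M^*$, and any perfect matching of the remaining nodes of $R^*$, whose number is even. The resulting point is safe by Lemma 5.2, and the edges added inside $R^*$ miss $W$. The claim follows from Lemma 4.2(3).

Since $\|\tau+h_Sz\|_\infty\le\frac12+4\theta$, we conclude that

$$
\Psi(z,\tau+h_Sz)\in P_\lambda\cap C_\ell \tag{17}
$$

for all such $z$.

Let $S'\in\mathcal S$ be the set of functions assigned to $\ell$. Replace every edge of $K_u$ by a path with $g$ edges. This subdivision has an odd number of nodes, at most $u+2wu^2$, so it can be placed in $R^*\setminus W_{S'}$. Match the other nodes of $R^*$ arbitrarily. Alternating values along the paths define an affine map from $\mathrm{FPM}(u)$ to points $z$ as above. By (17), $P_\lambda\cap C_\ell$ contains a copy of $\mathrm{FPM}(u)$.

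Finally, take one of these points $z$. Let $\zeta'$ equal $-z$ on the subdivision and $0$ elsewhere. Then $z+\zeta'$ is the incidence vector of a matching, and $\frac12+5\theta\le1$. Hence

$$
\Psi(z+\zeta',\ \tau+h_Sz+h_{S'}\zeta')\in X.
$$

The subdivision misses $W_{S'}$. By Lemma 3.1(2), all functions in $S'$ have the same values at this point as at the point in (17). It therefore satisfies the inequalities assigned to $\ell$. □

Proposition 2.2 shows that the sparsity assumption in Theorem 2.3 cannot be dropped. The argument also needs the freedom of $x$ in $[\lambda,1]$, and it gives no bound for unrestricted Lovász–Schrijver proofs of pure 0/1 programs. We leave open whether the lower bound persists when quadratic inequalities in $x$ may be passed from a node to its children.
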